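# On Convergence of Real-Time Recurrent Learning for Systems that Contract Only on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time recurrent learning (RTRL), the online gradient method for recurrent networks, on a stationary mixing data stream. Known convergence theorems for RTRL require the network to contract along every sufficiently long stretch of data, which rules out exploding gradients. We require only contraction in $p$-th mean, and we call the supremum $\kappa$ of such $p$ the contraction index. The gradient estimates can then have infinite variance, or even infinite mean.

We prove the following. (i) In a region where $\kappa>1$, the stationary loss is continuously differentiable, and RTRL with stepsizes of order $t^{-a}$, $1/\min\{\kappa,2\}<a\le1$, drives its gradient to zero. This holds with high probability for small stepsizes, and almost surely after a rescaling that acts finitely often. (ii) For every $\kappa>0$, a damped form of RTRL locally learns a well-specified regression model with mean squared parameter error $O(1/t)$. (iii) The thresholds are sharp. For $\kappa\le1$ the loss can be nowhere differentiable, and for $a\le1/\kappa$ RTRL can diverge almost surely. Gradient clipping cannot replace the damping, since it can be repelled from the true parameter even on noiseless data.

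## 1 Introduction

We study the convergence of real-time recurrent learning (RTRL) [20], the basic online method for training recurrent networks. Along with the state of the network, RTRL carries forward the derivative of that state with respect to the parameters. This sensitivity matrix lets it take a gradient step after every observation, without storing or truncating the past.

The sensitivity is a sum of products of state Jacobians, and these products can be very large. This is the exploding-gradient problem [15]. A network driven by random inputs may forget its initial state and still expand during occasional long stretches of input. Its sensitivity then obeys a random affine recursion of the kind that typically has power-law tails [8]. We ask how much contraction online learning needs in this situation.

We measure contraction by an index $\kappa$, the supremum of the $p$ for which the $p$-th moment of the distance between two trajectories shrinks after a fixed number of steps. Uniform contraction gives $\kappa=\infty$. For i.i.d. data, a negative expected logarithm of the Lipschitz constant already gives $\kappa>0$. Our results concern four algorithms:

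- *Plain RTRL.* For $\kappa>1$ it converges with high probability if $\sum_t\alpha_t^p$ is small for some $1<p<\min\{\kappa,2\}$. It can diverge almost surely if $\sum_t\alpha_t^\kappa=\infty$. In particular, the Robbins–Monro conditions are insufficient when $\kappa<2$.
- *RTRL with a rescaled sensitivity.* For $\kappa>1$ it converges almost surely, provided that its iterates stay in the contracting region.
- *Damped RTRL,* introduced here. For well-specified regression it converges locally at the parametric rate for every $\kappa>0$. The damping does not use the value of $\kappa$.
- *RTRL with gradient clipping.* Under the hypotheses that suffice for damped RTRL, it can move away from the true parameter.

We know of two earlier convergence analyses of RTRL. Massé and Ollivier [13] prove local convergence. They assume that, for some fixed horizon, every product of that many consecutive state Jacobians along the target trajectory has norm at most a constant less than one. Lam, Sirignano and Spiliopoulos [11] prove convergence to stationary points for networks whose recurrent weights are bounded so that the state map is a contraction. In both settings the sensitivity is bounded.

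Uniform contraction also underlies the theory of truncated models in [14]. Aicher et al. [1] assume decay of gradients in expectation, but they treat truncated backpropagation and take smoothness and variance bounds as hypotheses. Pflug [16] and Flynn [6] differentiate stationary costs of systems that contract in expectation, with the parameter held fixed.

Our analysis differs from these in having to control a feedback loop. Contraction is assumed only for frozen parameters, while a large sensitivity moves the parameter by a large amount. For $\kappa\le1$ there is the further difficulty that a mean gradient need not exist. On the other hand, [13] allows deterministic data and covers other algorithms, so our theorems do not contain theirs.

Several tools come from earlier work. Poisson equations are standard in stochastic approximation [3], and the condition $\sum_t\alpha_t^p<\infty$ is familiar for infinite-variance noise [10]. We compare linear recursions with restarted and truncated copies, as Yu [21] does for unbounded eligibility traces. Bounding such a recursion by a history-dependent factor is a device from [22]. Downweighting large regressors is known as self-weighting in time series analysis [12]. Our weights differ in that they monitor Jacobian products and remember past expansions.

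Section 2 sets up the problem and derives moment bounds. Section 3 treats $\kappa>1$, and Section 4 treats damped RTRL for $\kappa>0$. Section 5 gives the counterexamples, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Problem Setup and the Algorithm

Let $\{Z_t\}_{t\in\mathbb Z}$ be a stationary sequence in a standard Borel space, and let $\mathcal F_t=\sigma(Z_k,\,k\le t)$. We write $\mathbb E_t$ and $\mathbf P_t$ for conditioning on $\mathcal F_t$. We use regular conditional distributions, so $\mathcal F_t$-measurable quantities can be treated as constants under $\mathbb E_t$. Vectors carry the Euclidean norm $|\cdot|$, and matrices the operator norm $\|\cdot\|$.

The state space $H\subset\mathbb R^{d_h}$ is compact and convex, with nonempty interior. With parameter $\theta\in\mathbb R^d$, the state evolves by $h_t=F(h_{t-1},\theta,Z_t)\in H$ and incurs the loss $\ell(h_t,Z_t)$. A trainable output layer can be included in the state.

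Starting from given $\theta_0,h_0$ and from $J_0=0$, RTRL computes
$$h_t=F(h_{t-1},\theta_{t-1},Z_t),\qquad J_t=A_tJ_{t-1}+B_t,\qquad G_t=J_t^\top\nabla\ell(h_t,Z_t),\tag{2.1}$$
$$\theta_t=\theta_{t-1}-\alpha_tG_t.\tag{2.2}$$
Here $A_t$ and $B_t$ are the Jacobians of $F$ in $h$ and in $\theta$, evaluated at $(h_{t-1},\theta_{t-1},Z_t)$. Stepsizes are always deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$.

Let $\Theta\subset\mathbb R^d$ be open.

**Condition 2.1 (Smoothness).** On $H\times\Theta$, the functions $F$, $\ell$ and their first derivatives are bounded and Lipschitz in $(h,\theta)$, uniformly in the data variable.

**Condition 2.2 (Mixing).** For some $C$ and $r<1$, almost surely and for all $k\ge0$, the conditional law of $\{Z_t\}_{t>k}$ given $\mathcal F_0$ is within $Cr^k$ of its unconditional law in total variation.

Condition 2.2 holds, for example, for noisy observations of a uniformly ergodic Markov chain. Below, $C<\infty$ and $r\in(0,1)$ denote constants that may change from line to line. Unless stated otherwise, they do not depend on time, the stepsizes or the initial condition.

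### 2.2 Contraction on Average

Let $\Phi^\theta_{s,t}(h)$ be the state at time $t$ when the system starts from $h$ at time $s$ with the parameter frozen at $\theta$.

**Condition 2.3 (Contraction in $p$-th mean at $\theta$).** There are $m\ge1$ and $\rho<1$ such that, almost surely,
$$\mathbb E_0\big|\Phi^\theta_{0,m}(h)-\Phi^\theta_{0,m}(h')\big|^p\le\rho\,|h-h'|^p\qquad\text{for all }h,h'\in H.$$

Conditions of this type are classical for iterated random functions [2, 5, 17]. By Jensen's inequality, the condition weakens as $p$ decreases. The *contraction index* $\kappa(\theta)$ is the supremum of the $p>0$ for which it holds. If the data are i.i.d. and $\mathbb E\log\operatorname{Lip}(\Phi^\theta_{0,m})<0$, then $\mathbb E\operatorname{Lip}(\Phi^\theta_{0,m})^p<1$ for small $p$, so $\kappa(\theta)>0$.

**Example 2.1.** Let $F=\tanh(Wh+Uu)$ on $H=[-1,1]^{d_h}$, with bounded i.i.d. inputs $u$. Suppose each coordinate of $Uu$ has a density bounded by $1/\sigma$. Since $\int\operatorname{sech}^4=4/3$,
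$$\mathbb E|\partial_hF\,v|^2\le \frac{4}{3\sigma}|Wv|^2.$$
Integration along segments gives Condition 2.3 with $p=2$ and $m=1$ whenever $\|W\|^2<3\sigma/4$. This covers $h_t=\tanh(2h_{t-1}+u_t)$ with $u_t$ uniform on $[-3,3]$. Almost every trajectory of that system has arbitrarily long stretches on which the state derivative exceeds $3/2$, so it is not uniformly contracting at any horizon.

We group the conditions as follows.

**Assumption A($p$).** Conditions 2.1 and 2.2 hold, and Condition 2.3 holds with exponent $p$ at every $\theta\in\Theta$, with common $m$ and $\rho$.

On compact sets this uniformity is automatic.

**Lemma 2.1.** *Let Conditions 2.1 and 2.2 hold, and let Condition 2.3 hold with exponent $p$ at each point of a compact set $K\subset\Theta$. Then A($p$) holds on a neighborhood of $K$.*

*Proof.* Fix $\theta\in K$ and its horizon $m$. For nearby $\theta'$, the $h$-derivative of $\Phi^{\theta'}_{0,m}-\Phi^\theta_{0,m}$ is bounded by $C|\theta'-\theta|$. As $H$ is convex, the difference quotients of the two maps differ by at most this amount. The quotients are bounded, so Condition 2.3 holds on a ball around $\theta$ with $(1+\rho)/2$ in place of $\rho$. Cover $K$ by finitely many such balls. By stationarity and successive conditioning, a common multiple of their horizons works for all of them. ∎

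Successive conditioning also gives, under A($p$),
$$\mathbb E_s\big|\Phi^\theta_{s,t}(h)-\Phi^\theta_{s,t}(h')\big|^p\le Cr^{t-s}|h-h'|^p.\tag{2.3}$$
Hence $h^\theta_t=\lim_{s\to-\infty}\Phi^\theta_{s,t}(h)$ exists almost surely and does not depend on $h$. The objective of learning is the stationary loss
$$L(\theta)=\mathbb E\,\ell(h_0^\theta,Z_0).$$

### 2.3 Properties of the State–Sensitivity Process

Write $A_{t,k}=A_t\cdots A_{k+1}$, with $A_{t,t}=I$, and write $X_t=1+\|J_t\|$. Unfolding (2.1) gives
$$J_t=A_{t,s}J_s+\sum_{k=s+1}^tA_{t,k}B_k.\tag{2.4}$$
For a second, primed copy of (2.1) run on the same data,
$$J_t-J'_t=A_{t,s}(J_s-J'_s)+\sum_{k=s+1}^tA_{t,k}\big[(A_k-A'_k)J'_{k-1}+B_k-B'_k\big].\tag{2.5}$$
The next lemma passes from frozen parameters to parameters that react to the data.

**Lemma 2.2.** *Let A($p$) hold. Run (2.1) from an $\mathcal F_s$-measurable pair $(h_s,J_s)$, with any adapted $\Theta$-valued sequence $\{\vartheta_t\}_{t\ge s}$ as the parameters.*

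*(i) There is a constant $\delta>0$ such that, if $|\vartheta_{t+1}-\vartheta_t|\le\delta$ for all $t$, then*
$$\mathbb E_k\|A_{t,k}\|^p\le Cr^{t-k}\quad(s\le k\le t),\qquad \mathbb E_sX_t^p\le CX_s^p.$$
*If $m=1$, no restriction on the increments is needed.*

*(ii) Let $\theta\in\Theta$, $h\in H$ and $b\ge0$ be $\mathcal F_s$-measurable, with $|\vartheta_k-\theta|\le b$ for $s\le k<t$. Then*
$$\mathbb E_s\big|h_t-\Phi^\theta_{s,t}(h)\big|^p\le C\big(r^{t-s}|h_s-h|^p+b^p\big).$$

*Proof.* (i) Let $h'\to h$ in (2.3) along each coordinate direction. This gives $\mathbb E_k\|\partial_h\Phi^\theta_{k,t}(h)\|^p\le Cr^{t-k}$ for interior $h$, and for all $h$ by continuity. Choose $m'$ so that this bound is at most $1/4$ when $t-k=m'$.

By Condition 2.1, $A_{k+m',k}$ differs from $\partial_h\Phi^{\vartheta_k}_{k,k+m'}(h_k)$ by at most $C\delta$, and both are bounded. For small $\delta$, therefore, $\mathbb E_k\|A_{k+m',k}\|^p\le1/2$. Submultiplicativity and successive conditioning give the first bound. If $m=1$, we instead iterate $\mathbb E_k|A_{k+1}v|^p\le\rho|v|^p$, which holds for every $\mathcal F_k$-measurable $v$.

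The second bound follows from (2.4), by Minkowski's inequality if $p\ge1$ and by subadditivity of $x\mapsto x^p$ if $p\le1$.

(ii) We have
$$h_t-\Phi^\theta_{s,t}(h)=\Phi^\theta_{s,t}(h_s)-\Phi^\theta_{s,t}(h)+\sum_{k=s+1}^t\Big[\Phi^\theta_{k,t}(h_k)-\Phi^\theta_{k,t}\big(F(h_{k-1},\theta,Z_k)\big)\Big].$$
The two arguments in the $k$-th term are $\mathcal F_k$-measurable and differ by at most $Cb$. Apply (2.3) to each term and sum as in (i). ∎

## 3 Convergence Analyses I: Contraction Index Above One

In this section the data need not come from the model. We fix exponents $1<p<q\le2$ and assume
$$\text{A}(q),\qquad \eta:=\Big(\sum_t\alpha_t^p\Big)^{1/p}<\infty.\tag{3.1}$$
We also fix a closed set $K$ whose $\delta_0$-neighborhood lies in $\Theta$, for some $\delta_0>0$. The case $K=\Theta=\mathbb R^d$ is allowed.

Let $\mathcal C$ be the event that $\theta_t\in\Theta$ from some time $T$ on, and that
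$$L(\theta_t)\text{ converges},\qquad \nabla L(\theta_t)\to0,\qquad \sum_{t\ge T}\alpha_{t+1}|\nabla L(\theta_t)|^2<\infty.$$
The section has two main results:

- Theorem 3.1 gives high-probability convergence of plain RTRL.
- Theorem 3.2 gives almost sure convergence under one-step contraction or with rescaling.

### 3.1 The Gradient and a Poisson Equation

For $x=(h,J)$ and $t>s$, let $G^\theta_{s,t}(x)$ be the value of $G_t$ when (2.1) starts from $x$ at time $s$ with frozen parameter $\theta$.

**Lemma 3.1.** *$L$ is differentiable on $\Theta$, and $\nabla L$ is bounded and Hölder continuous with exponent $q-1$. The series*
$$V_s(\theta,x)=\sum_{t>s}\big(\mathbb E_sG^\theta_{s,t}(x)-\nabla L(\theta)\big)$$
*converges, and for $\theta,\theta'\in\Theta$,*
$$|V_s(\theta,x)|\le C(1+\|J\|),\qquad |V_s(\theta,x)-V_s(\theta',x)|\le C(1+\|J\|)\,|\theta-\theta'|^{p-1}.\tag{3.2}$$

*Proof.* Run two frozen copies from time $s$, one from $(\theta,x)$ and one from $(\theta',x')$. Put $d_k=|h_k-h'_k|+|\theta-\theta'|$. Bounded Lipschitz functions are Hölder continuous with exponent $q-1$. The bracket in (2.5) is therefore bounded by $Cd_{k-1}^{q-1}X'_{k-1}$, and
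$$|G_t-G'_t|\le C\|J_t-J'_t\|+Cd_t^{q-1}X'_t.$$
Hölder's inequality gives
$$\mathbb E_s[d_k^{q-1}X'_k]\le(\mathbb E_sd_k^q)^{(q-1)/q}\,\big(\mathbb E_s(X'_k)^q\big)^{1/q},$$
and Lemma 2.2 bounds both factors. The bracket is $\mathcal F_k$-measurable, and $\mathbb E_k\|A_{t,k}\|\le Cr^{t-k}$. Summing in (2.5), we obtain
$$\mathbb E_s\big|G^\theta_{s,t}(x)-G^{\theta'}_{s,t}(x')\big|\le C(1+\|J\|+\|J'\|)\big(r^{t-s}\mathbb 1(x\ne x')+|\theta-\theta'|^{q-1}\big).\tag{3.3}$$

Fix $h^\circ\in H$, and put $x^\circ=(h^\circ,0)$ and $L_k(\theta)=\mathbb E\,\ell(\Phi^\theta_{0,k}(h^\circ),Z_k)$. Then $L_k\to L$ pointwise, and $\nabla L_k=\mathbb EG^\theta_{0,k}(x^\circ)$. Apply (3.3) at time $1$ to $x^\circ$ and to its one-step successor. By stationarity, $|\nabla L_{k+1}-\nabla L_k|\le Cr^k$. Thus $L$ is differentiable, $\nabla L$ is bounded, and $|\nabla L_k-\nabla L|\le Cr^k$. Hölder continuity follows from (3.3) with $x=x'=x^\circ$.

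Now let $u=s+\lfloor(t-s)/2\rfloor$. By (3.3) at time $u$ and Lemma 2.2(i), replacing $G^\theta_{s,t}(x)$ by $G^\theta_{u,t}(x^\circ)$ changes its conditional mean given $\mathcal F_s$ by at most $C(1+\|J\|)r^{t-u}$.

The new variable depends only on $Z_{u+1},\dots,Z_t$. Its $q$-th moment is bounded, both given $\mathcal F_s$ and unconditionally. By Condition 2.2 and Hölder's inequality, its conditional and unconditional means differ by at most $Cr^{(u-s)(1-1/q)}$. Its unconditional mean is $\nabla L_{t-u}(\theta)$. After enlarging $r$, we have
$$\big|\mathbb E_sG^\theta_{s,t}(x)-\nabla L(\theta)\big|\le C(1+\|J\|)r^{t-s}.$$
This proves the first bound in (3.2). Together with (3.3), it also bounds the $t$-th term of $V_s(\theta,x)-V_s(\theta',x)$ by $C(1+\|J\|)$ times
$$\min\{r^{t-s},|\theta-\theta'|^{q-1}\}\le r^{(t-s)(q-p)/(q-1)}|\theta-\theta'|^{p-1}.$$
Summation proves the second bound. ∎

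### 3.2 The Stopped Algorithm

Start plain RTRL at time $s$ from an $\mathcal F_s$-measurable triple $(\theta_s,h_s,J_s)$. For a small constant $\delta_1>0$, let
$$\tau=\inf\{t\ge s:\ \theta_t\notin K\ \text{ or }\ \alpha_{t+1}X_t>\delta_1\}.$$

**Proposition 3.1.** *For sufficiently small $\delta_1$, the following hold.*

*(i) $\mathbb E_s[X_t^q\,\mathbb 1(t\le\tau)]\le CX_s^q$ for $t\ge s$.*

*(ii) $\mathcal C$ occurs almost surely on $\{\tau=\infty\}$.*

*(iii) If $s=0$, $J_0=0$, $\theta_0\in K$ and $\eta\le1$, then $\mathbb E\sup_{t\le\tau}\big(L(\theta_t)-L(\theta_0)\big)\le C\eta$.*

*Proof.* We may assume $\tau>s$. For $s<t\le\tau$, we have $X_t+|G_t|\le CX_{t-1}$, so $|\theta_t-\theta_{t-1}|\le C\delta_1$. Part (i) follows from Lemma 2.2(i), applied to the adapted sequence $\vartheta_t=\theta_{\min\{t,\tau-1\}}$.

Write $x_t=(h_t,J_t)$ and $\tilde\theta_t=\theta_t-\alpha_{t+1}V_t(\theta_t,x_t)$. For $s<t\le\tau$ and small $\delta_1$, the points $\theta_t$, $\tilde\theta_{t-1}$ and $\tilde\theta_t$ lie within $C\alpha_tX_{t-1}<\delta_0$ of $\theta_{t-1}$. Hence they lie in a ball contained in $\Theta$. Define
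$$D_t=G_t-\nabla L(\theta_{t-1})+V_t(\theta_{t-1},x_t)-V_{t-1}(\theta_{t-1},x_{t-1}),$$
$$R_t=\alpha_{t+1}V_t(\theta_t,x_t)-\alpha_tV_t(\theta_{t-1},x_t).$$
Then (2.2) becomes
$$\tilde\theta_t=\tilde\theta_{t-1}-\alpha_t\nabla L(\theta_{t-1})-\alpha_tD_t-R_t.\tag{3.4}$$
The definition of $V$ and the tower property give $\mathbb E_{t-1}D_t=0$ on the $\mathcal F_{t-1}$-measurable event $\{t\le\tau\}$. By (3.2),
$$|D_t|\le CX_{t-1},\qquad |R_t|\le C\varepsilon_t,\qquad\text{where }\ \varepsilon_t=(\alpha_tX_{t-1})^p+(\alpha_t-\alpha_{t+1})X_{t-1}.$$
Since $\nabla L$ is bounded, it is also Hölder continuous with exponent $p-1$. Taylor's formula gives
$$L(\tilde\theta_t)-L(\tilde\theta_{t-1})=-\alpha_t|\nabla L(\theta_{t-1})|^2-\alpha_t\langle\nabla L(\tilde\theta_{t-1}),D_t\rangle+O(\varepsilon_t),\tag{3.5}$$
with a deterministic constant in the error term.

By (i),
$$\mathbb E_s\sum_{s<t\le\tau}\varepsilon_t\le CX_s^p(\eta^p+\alpha_1),\qquad \mathbb E_s\sum_{s\le t\le\tau}(\alpha_{t+1}X_t)^p\le CX_s^p\eta^p.\tag{3.6}$$
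For martingale differences $d_t$ and $1<p\le2$, one has $\mathbb E|\sum d_t|^p\le C\sum\mathbb E|d_t|^p$ [18]. Combine this with Doob's inequality. The stopped martingales formed from the $D_t$ terms in (3.4) and (3.5) converge almost surely, and the supremum of the norm of each has conditional mean at most $CX_s\eta$.

To get (iii), sum (3.5) and drop the squared gradients. Then use (3.6), the inequality $\alpha_1\le\eta$, and the bound $|L(\theta_t)-L(\tilde\theta_t)|\le C\alpha_{t+1}X_t$.

For (ii), work on $\{\tau=\infty\}$. Since $L$ is bounded, (3.5) shows that $\sum_t\alpha_{t+1}|\nabla L(\theta_t)|^2<\infty$ and that $L(\tilde\theta_t)$ converges. By (3.6), $\theta_t-\tilde\theta_t\to0$, so $L(\theta_t)$ converges as well.

By (3.4), the sequence $\theta_t+\sum_{s<k\le t}\alpha_k\nabla L(\theta_{k-1})$ converges. Thus, during a window that starts at $t$ and has total stepsize at most $T$, the iterates move by at most $CT+o(1)$ as $t\to\infty$. Suppose $|\nabla L(\theta_t)|\ge2\epsilon>0$ infinitely often. For small $T$, Hölder continuity gives $|\nabla L|\ge\epsilon$ throughout arbitrarily late maximal windows of this kind. Each contributes at least $\epsilon^2T$ to a convergent series, a contradiction. ∎

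### 3.3 Convergence Theorems

**Theorem 3.1.** *Assume (3.1), with $\eta\le1$ and $\theta_0\in K$. Plain RTRL satisfies the following.*

*(i) $\mathbf P\big(\theta_t\in K\text{ for all }t,\text{ and }\mathcal C\text{ fails}\big)\le C\eta^p$.*

*(ii) Suppose that $L(\theta)\ge L(\theta_0)+g$, with $g>0$, at every $\theta\notin K$ in the $\delta_0$-neighborhood of $K$. Then, with probability at least $1-C\eta(1+1/g)$, the iterates stay in $K$ and $\mathcal C$ occurs.*

*Proof.* Take $s=0$. By (3.6) and Markov's inequality,
$$\mathbf P(\tau<\infty,\ \alpha_{\tau+1}X_\tau>\delta_1)\le C\eta^p.$$
With Proposition 3.1(ii), this proves (i). Under the hypothesis of (ii), if $\tau<\infty$ and $\theta_\tau\notin K$, then $L(\theta_\tau)\ge L(\theta_0)+g$. By Proposition 3.1(iii), this has probability at most $C\eta/g$. ∎

The exceptional event in (i) arises because a very large sensitivity can move the parameter too fast for Lemma 2.2(i) to apply. To exclude it, replace the sensitivity update by
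$$\hat J_t=A_tJ_{t-1}+B_t,\qquad J_t=\hat J_t\big/\max\{1,\|\hat J_t\|/b_t\},\tag{3.7}$$
where the $b_t>0$ are deterministic.

**Theorem 3.2.** *Assume (3.1) and one of the following:*

*(a) A($q$) holds with $m=1$, and the algorithm is plain RTRL;*

*(b) the algorithm uses (3.7), with $\alpha_{t+1}b_t\to0$ and $\sum_tb_t^{-q}<\infty$.*

*Then $\mathcal C$ occurs almost surely on the event that $\theta_t\in K$ for all large $t$.*

*Proof.* Fix a large $s$. On $\{\theta_s\in K\}$, let $\sigma$ be the first time after $s$ at which $\theta_t\notin K$. Lemma 2.2(i) applies to $\vartheta_t=\theta_{\min\{t,\sigma-1\}}$. In case (b) this is because its increments are at most $C\alpha_{t+1}(1+b_t)\le\delta$.

The matrix $\hat J_t$ is a combination of the terms of (2.4) with coefficients in $[0,1]$. In both cases, therefore,
$$\mathbb E_s\big[\|\hat J_t\|^q\,\mathbb 1(t\le\sigma)\big]\le CX_s^q.$$
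Apply Markov's inequality and the Borel–Cantelli lemma. Almost surely on $\{\sigma=\infty\}$, there is a time $s'\ge s$ from which $\alpha_{t+1}X_t\le\delta_1$ and no rescaling occurs. From $s'$ on, the path is that of plain RTRL started from its state at $s'$, with $\tau=\infty$. Proposition 3.1(ii), applied for all of the countably many pairs $(s,s')$, completes the proof. ∎

**Remark 3.1 (About stepsizes and rates).** Let $K$ be compact, with $\kappa(\theta)\ge\kappa>1$ on $K$. By Lemma 2.1, both theorems apply to stepsizes of order $t^{-a}$ whenever $1/\min\{\kappa,2\}<a\le1$. One may take $b_t=t^a/\log(t+1)$, and the choice $a=1$ needs no knowledge of $\kappa$. For $a<1$, the event $\mathcal C$ implies
$$\min_{T/2\le t\le T}|\nabla L(\theta_t)|^2=o(T^{a-1}).$$

**Remark 3.2 (About local convergence).** Let $\theta^*$ be a strict local minimum and an isolated stationary point of $L$, with $\kappa(\theta^*)>1$. Take $K$ to be a small ball around $\theta^*$. For $\theta_0$ close to $\theta^*$, Theorem 3.1(ii) shows that plain RTRL converges to $\theta^*$ with probability $1-O(\eta)$. Here contraction is assumed only at $\theta^*$.

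## 4 Convergence Analyses II: Any Positive Contraction Index

When $\kappa\le1$, the loss may have no gradient anywhere (Proposition 5.1). A well-specified model still has a distinguished parameter, and Theorem 4.1 shows that it can be learned online.

### 4.1 The Setting and the Damped Algorithm

**Assumption 4.1.**

(i) Conditions 2.1 and 2.2 hold, $\theta^*\in\Theta$, and $\kappa(\theta^*)>0$.

(ii) $Z_t=(u_t,y_t)$, the map $F$ depends on $Z_t$ only through $u_t$, the targets $y_t$ are bounded, and $\ell(h,Z_t)=\frac12|Sh-y_t|^2$ for a fixed matrix $S$.

(iii) With $h^*_t=h_t^{\theta^*}$, we have $\mathbb E[y_t\mid\mathcal F_{t-1},u_t]=Sh_t^*$.

(iv) For every $v\ne0$, $\mathbf P(SJ_0^*v\ne0)>0$. Here $J^*_t=\sum_{k\le t}A^*_{t,k}B^*_k$ is the sensitivity along $\{h^*_t\}$.

The input $u_t$ may include earlier targets. By Lemma 2.1 and Jensen's inequality, we can take $\Theta$ to be a ball around $\theta^*$ on which A($p$) holds, for some $p\le1$. Lemma 2.2 then shows that the series in (iv) converges and that $\mathbb E\|J^*_t\|^p<\infty$. Part (iv) is a local identifiability condition.

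Fix any $\gamma>0$. *Damped RTRL* keeps (2.1). Starting from $P_0=I$ and $N_0=0$, it replaces (2.2) by
$$P_t=A_tP_{t-1}A_t^\top+I,\qquad M_t=\operatorname{tr}P_t+\operatorname{tr}(J_t^\top J_t),\qquad N_t=\max\{N_{t-1}-1,\ (\log M_t)^2\},\tag{4.1}$$
$$\theta_t=\theta_{t-1}-\alpha_tw_tG_t,\qquad w_t=e^{-\gamma N_t}.\tag{4.2}$$
When $d\ge d_h$, the extra work is of no greater order than the dense update of $J_t$.

Unfolding (4.1) gives
$$P_t=\sum_{j=0}^tA_{t,j}A_{t,j}^\top,\qquad N_t=\max_{1\le k\le t}\big\{(\log M_k)^2-(t-k)\big\}.\tag{4.3}$$
Consequently,
$$\max\{1,\|A_{t,j}\|^2,\|J_t\|^2\}\le M_t,\qquad w_tM_t\le C\sqrt{w_t},\qquad |w_tG_t|\le C.\tag{4.4}$$

The memory in $N_t$ has the following purpose. An expanding stretch can separate the learner's state from the true state. Afterwards the sensitivity can be small again while the two states are still far apart. We will show that the weight stays negligible until they have had enough chances to come back together.

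### 4.2 Two Estimates

We use the stepsizes
$$\alpha_t=\alpha\,(t+t_0)^{-a},\qquad \alpha>0,\quad \tfrac12<a\le1.\tag{4.5}$$
For the analysis only, project each iterate onto the closed ball of radius $\epsilon\le1$ around $\theta^*$. We remove this projection in Section 4.3. Both lemmas below hold for all sufficiently small $\epsilon$ and all sufficiently large $t_0$. Their constants do not depend on $\epsilon$ or on the stepsizes.

Write $e_t=\theta_t-\theta^*$ and $\Delta_t=h_t-h_t^*$. Fix $t\ge t_1:=\lceil t_0^{1/4}\rceil$, and set
$$n_t=\lceil\alpha_t^{-1/5}\rceil,\qquad s=t-n_t,\qquad b=|e_s|+\sqrt{\alpha_t}.$$
For large $t_0$, we have $s\ge0$ and $\alpha_{s+1}\le2\alpha_t$. By (4.4), $|\theta_k-\theta_{k-1}|\le C\alpha_k$ for every $k$. So Lemma 2.2(i) applies, and
$$|e_k-e_s|\le\alpha_t^{3/4}\le b^{3/2},\qquad |e_k|\le b\qquad(s\le k\le t).\tag{4.6}$$

The first lemma bounds the weighted error of linearization.

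**Lemma 4.1.** $\ \mathbb E_s\big[w_t\,|\Delta_t-J_te_s|^2\big]\le Cb^{8/3}$.

*Proof.* Condition on $\mathcal F_s$, so that $b$ is a small constant. Put $R_k=\Delta_k-J_ke_s$. By (4.4), we always have
$$w_t|R_t|^2\le C\sqrt{w_t}\le C.\tag{4.7}$$

Let $r$ be a rate valid in both parts of Lemma 2.2. Let $l=O(\log(1/b))$ be the least integer with $r^l\le b^4$. Put $\nu=\lceil30/p\rceil$ and $k_i=t-(\nu+1-i)l$ for $0\le i\le\nu$. Since $b\ge\sqrt{\alpha_t}$, we have $k_0\ge s$ for large $t_0$.

Lemma 2.2(ii) and (4.6) give $\mathbb E_{k_{i-1}}|\Delta_{k_i}|^p\le Cb^p$. Hence
$$\mathbf P_{k_{i-1}}\big(|\Delta_{k_i}|>b^{0.9}\big)\le Cb^{p/10}.$$
By successive conditioning, the probability that $|\Delta_{k_i}|>b^{0.9}$ for all $i=1,\dots,\nu$ is at most $Cb^3$. By Lemma 2.2(i), also
$$\mathbf P_s(\|A_{t,t-l}\|>b)\le Cr^lb^{-p}\le Cb^3.$$
By (4.7), these two events contribute at most $Cb^3$ to the expectation.

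If $M_k>b^{-0.1}$ for some $k\in[k_0,t]$, then
$$N_t\ge0.01\log^2(1/b)-(\nu+1)l.$$
This gives $\sqrt{w_t}\le Cb^3$, so this event also contributes at most $Cb^3$.

It remains to bound $R_t$ when none of the three events occurs. Then $\|A_{k,j}\|\le b^{-0.05}$ and $\|J_k\|\le b^{-0.05}$ for $k_0\le j\le k\le t$. Expanding $F$ around $(h_{k-1},\theta_{k-1})$ gives
$$\Delta_k=A_k\Delta_{k-1}+B_ke_{k-1}+\xi_k,\qquad |\xi_k|\le C(|\Delta_{k-1}|^2+b^2).$$
Choose $i\ge1$ with $|\Delta_{k_i}|\le b^{0.9}$. We claim that $|\Delta_k|\le b^{0.8}$ for $k_i\le k\le t$. Indeed, if this holds before time $k$, then unfolding the recursion gives, for small $b$,
$$|\Delta_k|\le b^{-0.05}\big(b^{0.9}+C(\nu+1)l\,(b+b^{1.6})\big)\le b^{0.8}.$$
In particular, the claim holds on $[t-l,t]$.

Finally, $R_k=A_kR_{k-1}+B_k(e_{k-1}-e_s)+\xi_k$. Unfolding from time $t-l$ and using (4.6), we get
$$|R_t|\le b\,(b^{0.8}+b^{0.95})+Cl\,b^{-0.05}(b^{1.5}+b^{1.6})\le b^{4/3}.\qquad∎$$

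The second lemma shows that damping leaves a restoring force in every direction.

**Lemma 4.2.** *For some $c_1>0$, $\ \mathbb E\big[w_t|SJ_te_s|^2\big]\ge c_1\mathbb E|e_s|^2-C\alpha_t$.*

*Proof.* We first bound the weight from below. Let $r$ be as in the preceding proof, and put $\varrho=r^{1/(2p)}$. For $\Lambda\ge1$, call a pair $0\le j\le k\le t$ *bad* if
$$\|A_{k,j}\|>\Lambda\varrho^{k-j}(1+t-k)^{6/p}.$$
By Lemma 2.2(i), its conditional probability given $\mathcal F_j$ is at most $C\Lambda^{-p}r^{(k-j)/2}(1+t-k)^{-6}$. The sum over $k$ is at most $C\Lambda^{-p}(1+t-j)^{-6}$.

Let $\mathcal B_1$ be the event that some pair with $j\ge s$ is bad, and $\mathcal B_2$ the corresponding event for $j<s$. Then
$$\mathbf P_s(\mathcal B_1)\le C\Lambda^{-p},\qquad \mathbf P(\mathcal B_2)\le Cn_t^{-5}\le C\alpha_t.$$
Outside $\mathcal B_1\cup\mathcal B_2$, formulas (2.4) and (4.3) give $M_k\le C\Lambda^2(1+t-k)^{12/p}$ for all $k\le t$. Hence $w_t\ge\underline w$ there, for a constant $\underline w=\underline w(\Lambda)>0$.

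Next we compare $J_t$ with a variable that depends only on recent data. For a fixed integer $l$, let $J^\circ$ be the sensitivity at time $t$ of the system frozen at $\theta^*$ and started from $(h^\circ,0)$ at time $t-l$, where $h^\circ\in H$ is fixed. By (2.5),
$$J_t-J^\circ=A_{t,t-l}J_{t-l}+\Xi,$$
where $\Xi$ denotes the sum in that formula. The first term equals $\sum_{j=1}^{t-l}A_{t,j}B_j$. Outside $\mathcal B_1\cup\mathcal B_2$, its norm is at most $C\Lambda\varrho^l$. For the second term, subadditivity, the Cauchy–Schwarz inequality and Lemma 2.2 give
$$\mathbb E_s\|\Xi\|^{p/2}\le C\sum_{k=t-l+1}^tr^{(t-k)/2}\big(r^{k-1-(t-l)}+\epsilon^p\big)^{1/2}\le C\big(l\,r^{l/2}+\epsilon^{p/2}\big).$$
The same computation along the stationary trajectory, together with $\mathbb E\|A^*_{t,t-l}J^*_{t-l}\|^{p/2}\le Cr^{l/2}$, gives
$$\mathbb E\|J^*_t-J^\circ\|^{p/2}\le Cl\,r^{l/2}.$$

Write $[x]=\min\{1,|x|\}$. This function is subadditive and is at most $|x|^{p/2}$. By Assumption 4.1(iv), continuity and compactness,
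$$6c_0:=\min_{|v|=1}\mathbb E\,[SJ_0^*v]>0.$$
Choose $\Lambda$ so that $\mathbf P_s(\mathcal B_1)\le c_0$. Then choose $l$ large and $\epsilon$ small so that, for all unit vectors $v$,
$$\mathbb E\,[S(J_t^*-J^\circ)v]\le c_0,\qquad \mathbb E_s[S\Xi v]\le c_0,$$
and so that $\|SA_{t,t-l}J_{t-l}\|\le c_0$ outside $\mathcal B_1\cup\mathcal B_2$. For large $t_0$, Condition 2.2 gives
$$\mathbb E_s[SJ^\circ v]\ge\mathbb E\,[SJ^\circ v]-c_0\ge4c_0.$$

Now take $v=e_s/|e_s|$, or any unit vector if $e_s=0$, and define
$$Y=\big([SJ^\circ v]-[S\Xi v]-c_0\big)^+\,\mathbb 1(\mathcal B_1^c)\in[0,1].$$
Then $\mathbb E_sY\ge c_0$, and outside $\mathcal B_2$ we have $w_t|SJ_tv|^2\ge\underline w\,Y^2$. Since $|e_s|\le1$,
$$\mathbb E\big[w_t|SJ_te_s|^2\big]\ge\underline w\,\big(c_0^2\,\mathbb E|e_s|^2-\mathbf P(\mathcal B_2)\big).\qquad∎$$

### 4.3 Convergence Theorem

**Theorem 4.1.** *Let Assumption 4.1 hold. There are $\epsilon,\mu>0$, depending only on the system, the data and $\gamma$, with the following property. For each $\alpha$ and $a$ in (4.5), there are constants $C'$ and $t_*$ such that, for $t_0\ge t_*$ and $|\theta_0-\theta^*|<\epsilon$, damped RTRL without projection satisfies the following.*

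*(i) The event $\Omega=\{|\theta_t-\theta^*|<\epsilon\text{ for all }t\}$ has probability at least*
$$1-C'\big(|\theta_0-\theta^*|^2+t_0^{1-2a}\big).$$

*(ii) $\theta_t\to\theta^*$ almost surely on $\Omega$.*

*(iii) If $a<1$, or if $a=1$ and $\alpha\mu>1$, then $\mathbb E\big[|\theta_t-\theta^*|^2\,\mathbb 1(\Omega)\big]=O(t^{-a})$.*

*Proof.* Consider the projected iterates. We have $G_t=J_t^\top S^\top(S\Delta_t-\zeta_t)$, where $\zeta_t=y_t-Sh^*_t$. The variables $w_t$, $J_t$ and $e_{t-1}$ are determined by $(\mathcal F_{t-1},u_t)$. So the term containing $\zeta_t$ has conditional mean zero.

Put
$$U_t=w_t|SJ_te_{t-1}|^2,\qquad W_t=w_t|S(\Delta_t-J_te_{t-1})|^2.$$
Using (4.4), the nonexpansiveness of the projection and the inequality $-2\langle x,y\rangle\le|x-y|^2-|x|^2$, we obtain
$$\mathbb E_{t-1}|e_t|^2\le|e_{t-1}|^2+\alpha_t\mathbb E_{t-1}[W_t-U_t]+C\alpha_t^2.\tag{4.8}$$

Let $f_t=\mathbb E|e_t|^2$ and $\mu=c_1/8$. For $t\ge t_1$, we pass from $e_s$ to $e_{t-1}$ in Lemmas 4.1 and 4.2 by means of (4.4), (4.6) and $|x+y|^2\le2|x|^2+2|y|^2$. This gives
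$$\mathbb EU_t\ge2\mu f_{t-1}-C\alpha_t,\qquad \mathbb EW_t\le C(\epsilon+\sqrt{\alpha_1})^{2/3}f_{t-1}+C\alpha_t\le\mu f_{t-1}+C\alpha_t,\tag{4.9}$$
where the last step holds for small $\epsilon$ and large $t_0$. Therefore
$$f_t\le(1-\mu\alpha_t)f_{t-1}+C\alpha_t^2.\tag{4.10}$$
This recursion implies $f_t\to0$. If $a<1$, or if $a=1$ and $\alpha\mu>1$, it implies $f_t=O(\alpha_t)$ by the usual induction (Chung's lemma [4]).

Put $\omega=|e_0|^2+t_0^{1-2a}$. The first $t_1$ steps move the iterate by at most $Ct_1\alpha_1$, so $|e_t|^2\le C'\omega$ for $t\le t_1$. Summing (4.10) and using (4.9), we find
$$\mathbb E\sum_{t>t_1}(\alpha_tW_t+C\alpha_t^2)\le C'\omega.$$
By (4.8), the process
$$Q_t=|e_t|^2+\mathbb E_t\sum_{k>t}(\alpha_kW_k+C\alpha_k^2),\qquad t\ge t_1,$$
is a nonnegative supermartingale. It satisfies $\mathbb EQ_{t_1}\le C'\omega$ and $\mathbb EQ_t\to0$. Hence $e_t\to0$ almost surely, and the maximal inequality gives
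$$\mathbf P\big(\sup_t|e_t|\ge\epsilon\big)\le C'\omega/\epsilon^2.$$

The projected iterates stay in the open ball if and only if the unprojected ones do, and in that case the two sequences coincide. All three claims follow. ∎

## 5 Sharpness of the Conditions

Proposition 5.1 concerns the thresholds of Section 3, and Proposition 5.2 concerns gradient clipping. In both, the inputs $u_t\in\{0,1\}$ are i.i.d. with $\mathbf P(u_t=1)=\beta=2^{-\kappa}$. The input $0$ resets the system. Let $T_1<T_2<\cdots$ be the positive reset times, and put $T_0=0$. The run lengths $\nu_j=T_{j+1}-T_j-1$ are i.i.d., with $\mathbf P(\nu_j\ge k)=\beta^k$.

### 5.1 The Thresholds for Plain RTRL

Let $H$ be the closed unit disk in $\mathbb C=\mathbb R^2$, let $\theta\in\mathbb R$, and set
$$F(h,\theta,1)=h^2,\qquad F(h,\theta,0)=e^{i\theta},\qquad \ell(h,Z_t)=\tfrac12|h-y_t|^2.$$
The target is $y_t=\bar y_t+\zeta_t$. The $\zeta_t$ are i.i.d., uniform on the unit circle and independent of the inputs. We take either $\bar y_t\equiv1$ or the well-specified target $\bar y_t=h_t^{\theta^*}$. Condition 2.2 holds in both cases, because a reset erases the past.

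The map $\Phi^\theta_{0,m}$ is constant unless $u_1=\dots=u_m=1$. In that case it is $h\mapsto h^{2^m}$, whose Lipschitz constant is $2^m$. The best constant in Condition 2.3 is therefore $2^{m(p-\kappa)}$. So the contraction index equals $\kappa$ everywhere, and A($p$) holds on $\mathbb R$ with $m=1$ for every $p<\kappa$.

**Proposition 5.1.**

*(i) If $\kappa\le1$ and $\bar y_t\equiv1$, then $L$ is nowhere differentiable.*

*(ii) For either target and any $\kappa>0$, if $\sum_t\alpha_t^\kappa=\infty$, then almost surely every point of $\mathbb R/2\pi\mathbb Z$ is a limit point of the plain RTRL iterates modulo $2\pi$.*

*Proof.* Let $k_t$ be the time elapsed since the last reset.

(i) We have $h^\theta_t=\exp(i2^{k_t}\theta)$, so
$$L(\theta)=\tfrac32-(1-\beta)\sum_{k\ge0}\beta^k\cos(2^k\theta).$$
Hardy [7] proved that $\sum_k\beta^k\cos(\lambda^k\theta)$ has no finite derivative at any point when $0<\beta<1$, $\lambda>1$ and $\beta\lambda\ge1$. Here $\lambda=2$ and $\beta\lambda=2^{1-\kappa}\ge1$.

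(ii) By the law of large numbers, for some integer $c$ we have almost surely $T_{j+1}\le cj$ for all large $j$. The events $\{\alpha_{cj}2^{\nu_j}\ge2\pi\}$ are independent. Their probabilities are at least $\beta\min\{1,(\alpha_{cj}/2\pi)^\kappa\}$, and these sum to infinity because the stepsizes are nonincreasing. Considering the times $t=T_{j+1}-1$, we see that almost surely
$$g_t:=\alpha_t2^{k_t}\ge2\pi\quad\text{infinitely often}.$$

After the first reset, induction gives $|h_t|=1$ and $J_t=i2^{k_t}h_t$. Thus
$$\theta_t=\theta_{t-1}+g_t\langle ih_t,\bar y_t\rangle+g_t\langle ih_t,\zeta_t\rangle.$$
Given all the inputs and the earlier noises, $\langle ih_t,\zeta_t\rangle$ has a density of at least $1/\pi$ on $(-1,1)$. When $g_t\ge2\pi$, the conditional probability that $\theta_t$ falls in a given arc $I$ modulo $2\pi$ is therefore at least $|I|/(2\pi^2)$. By the conditional Borel–Cantelli lemma, every arc in a countable base is visited infinitely often. ∎

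For $1<\kappa\le2$ and $\alpha_t=t^{-a}$ with $0<a\le1$, Theorem 3.2(a) and Proposition 5.1 give a complete answer for this system:
$$\mathbf P(\mathcal C)=1\ \text{ if }a>1/\kappa,\qquad \mathbf P(\mathcal C)=0\ \text{ if }a\le1/\kappa.$$
For $\kappa\le1$, every admissible stepsize sequence satisfies $\sum_t\alpha_t^\kappa=\infty$, so plain RTRL always fails. The well-specified version nevertheless satisfies Assumption 4.1, and Theorem 4.1 applies to it. Nondifferentiable objectives caused by expanding dynamics have also been observed in policy optimization [19].

### 5.2 Failure of Gradient Clipping

Clipping is known to be biased in the presence of gradient noise [9]. In the next example every gradient estimate along the true trajectory is zero, and clipping still fails.

Take $\kappa=1/2$. Let $\psi:[-1,1]\to[-1,1]$ be smooth and odd, with $0\le\psi'\le2$ and $\psi(x)=2x$ for $|x|\le1/4$. Let $\varphi:[-1,1]\to[0,1]$ be smooth, equal to $0$ for $|x|\le1/8$ and equal to $1$ for $|x|\ge1/4$. For $h=(x,o)\in[-1,1]\times[-2,2]$ and $|\theta|<1$, set
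$$F(h,\theta,1)=(\psi(x),0),\qquad F(h,\theta,0)=(\theta,\ \varphi(x)+\theta),\qquad \ell=\tfrac12o^2.$$

Assumption 4.1 holds with $\theta^*=0$, $Sh=o$ and $y_t\equiv0$. Indeed, $h^*_t\equiv0$, and $SJ_t^*=1$ at resets. Moreover,
$$\operatorname{Lip}(\Phi^\theta_{0,m})\le C2^m\,\mathbb 1(u_1=\dots=u_{m-1}=1),$$
which gives Condition 2.3 for every $p<1/2$.

**Proposition 5.2.** *Run RTRL on this system with $G_t$ clipped to $[-1,1]$, stepsizes (4.5) and $h_0=(\theta_0,0)$. For every $\theta_0\in(-1/8,0)$, however close to $\theta^*$, the probability that the iterates fall below $-1/8$ tends to one as $t_0\to\infty$.*

*Proof.* The parameter changes only at resets. Suppose it has stayed in $I=[-1/8,\theta_0/2]$ up to time $T_j$. Write $\theta=\theta_{T_j}$ and $x=x_{T_j}$. Then $x\in I$, and $|x-\theta|\le\alpha_1\le|\theta|/10$ for large $t_0$.

Let $k$ be the least integer with $2^k|x|>1/8$. Then $2^k|x|\le1/4$, so $\beta^k\ge2|x|^{1/2}$. The clipped gradient at the next reset is:

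- equal to $\theta$ if $\nu_j<k$;
- at least $-1$ if $\nu_j=k$;
- equal to $1+\theta\ge7/8$ if $\nu_j>k$.

Its conditional mean is therefore at least
$$-|\theta|-(1-\beta)\beta^k+\tfrac78\beta^{k+1}\ \ge\ 0.6|x|^{1/2}-|\theta|\ \ge\ 0.2|\theta|^{1/2}.$$

Define $\alpha_0$ by (4.5). We have $|\alpha_{T_{j+1}}/\alpha_{T_j}-1|\le(\nu_j+1)/t_0$, whose mean is at most $4/t_0$. For large $t_0$, the next increment of the parameter thus has conditional mean at most $-0.1|\theta_0|^{1/2}\alpha_{T_j}$.

The centered increments, stopped at the exit from $I$, form a martingale whose variance is at most $\sum_t\alpha_t^2$. This sum tends to zero as $t_0\to\infty$. By Doob's inequality, the martingale stays below $|\theta_0|/2$ with probability tending to one. On that event the iterates cannot leave $I$ on the right. Since $\sum_j\alpha_{T_j}=\infty$ almost surely, they must leave it on the left. ∎

## 6 Discussion

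We have shown that RTRL does not need uniform contraction. For general data, the dividing line is a contraction index of one. Above it, the loss has a gradient and RTRL finds stationary points. At or below it, the loss need not be differentiable anywhere. For well-specified regression, any positive index permits local learning at the parametric rate, once the updates are damped.

Several questions remain. When $\kappa>2$, our theorems do not cover the stepsize exponents $1/\kappa<a\le1/2$. When contraction takes more than one step, we have not determined whether the exceptional event in Theorem 3.1(i) can have positive probability. Theorem 4.1 is local, and its damping discards the observations that are most sensitive to the parameter. Those observations may permit rates faster than $t^{-1/2}$ in some directions, and we do not know whether an online method can attain such rates. Finally, our proofs use a compact state space and bounded derivatives, so networks with unbounded states need further arguments.
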